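# PROJECTION, STABILITY AND THE CRITICAL TARGET PERIOD IN BATCH RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partially fitted temporal difference (TD) learning takes $K$ steps of size $\alpha$ against a frozen target. To keep its parameters bounded, one can project them onto a convex set whenever the target is refreshed. We ask when this projection is harmless, and find an exact threshold. For on-policy data and features of norm at most one, it is governed by
$$\Gamma=\gamma\,\frac{1+f}{2\sqrt f},\qquad f=\frac{\alpha K}{1-(1-\alpha)^K},$$
where $\gamma$ is the discount factor. Suppose each epoch uses sufficiently many samples. If $\Gamma\le1$, the generalisation gap on $n$ transitions is $O(1/n)$ for every convex constraint, however long training lasts. If $\Gamma>1$, it can reach $\Theta(1/\sqrt n)$ after $O(\log n)$ epochs on a four-state chain. The same threshold decides, for every convex body, whether projection can trap learning away from a TD solution in the body's interior. Beyond the threshold, a Euclidean ball is safe once its radius is $\Gamma$ times the norm of the solution, and this factor is optimal up to a constant. No other shape can be made safe at all periods by enlarging it.

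## 1 INTRODUCTION

Stability analyses of reinforcement learning (RL) need bounded updates, which are usually obtained by projecting the parameters. *Stability and Generalisation in Batch RL* (henceforth SGB) does this in a particular way. Its algorithm takes $K$ unconstrained steps towards a frozen target and then projects once. The projection is introduced to make the analysis work. The resulting bound deteriorates with $K$, which SGB interprets as a bias-variance trade-off.

This work asks what the projection itself does: *for which target periods can one project once per epoch without harming the algorithm?*

Two special cases suggest that there is nothing to fear. Without bootstrapping, an epoch is a Euclidean contraction, and projection preserves this. With $K=1$, the method is projected TD, which is well understood on-policy. For larger $K$, however, an epoch contracts in a norm that depends on the features, and the projection takes no account of that norm.

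We determine exactly how much of this mismatch can be tolerated. Up to a critical period, we prove a stability bound that is uniform in training time. The critical period does not depend on the dimension, the conditioning of the features or the shape of the constraint. Immediately beyond it, the algorithm can overfit at the worst rate possible for a bounded linear model. This occurs on-policy and even with full-batch updates, so neither distribution shift nor update variance is responsible.

## 2 RELATED WORK

Our starting point is SGB, which adapts the stability arguments of Bousquet & Elisseeff (2002) and Hardt et al. (2016). Its bound covers off-policy data with step sizes of order $1/t$, and grows with both $K$ and training time. We study constant step sizes and obtain matching positive and negative results.

For $K=1$, on-policy convergence is due to Tsitsiklis & Van Roy (1997). Bhandari et al. (2018) analyse projection onto a ball containing the solution. Bertsekas (2011) treats general convex constraints, projecting in a metric matched to the scaling of the update.

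Periodic targets are studied by Lee & He (2019), Fellows et al. (2023) and Lee (2026). We use the observation of Wu et al. (2025) that partial fitting preconditions the TD update.

The closest guarantees for general $K$ are Euclidean contraction results (Asadi et al., 2023; van der Werf et al., 2026), since these would survive a projection. In our notation, the latter requires $\gamma\|\Omega\|<\lambda_{\min}(\Sigma)$, which fails for some on-policy problems at every $\gamma>0$ and every $K$. Zhang et al. (2021) do project a slowly averaged target, and obtain Euclidean contraction through ridge regularisation and feature scaling. Our condition needs neither regularisation nor well-conditioned features, and it is necessary as well as sufficient.

It is classical that Euclidean projection can spoil a preconditioned step (Bertsekas, 1982). Lemma 2 below is a nonlinear form of Berger's power inequality for the numerical radius (see Pearcy, 1966), proved by a summation argument of the kind used in absolute stability theory (Jury & Lee, 1964). Xie et al. (2026) use numerical radius contraction for linear iterations. To our knowledge, the threshold, the change in generalisation rate and the results on the radius are new.

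## 3 PRELIMINARIES

We evaluate a policy $\pi$ in a Markov decision process with fixed discount $\gamma\in(0,1)$, using values $\phi(s,a)^\top w$ with $w\in\mathbb R^d$. A transition is recorded as $z=(\phi,R,\phi')$, where $\phi=\phi(S,A)$ and $\phi'=\sum_a\pi(a|S')\phi(S',a)$. Norms are Euclidean or spectral. Write
$$\Sigma=\mathbb E[\phi\phi^\top],\qquad \Omega=\mathbb E[\phi\phi'^\top],\qquad b=\mathbb E[R\phi].$$

**Assumption 1** *Features have norm at most one, $|R|\le r_{\max}<\infty$, and $\Sigma$ is positive definite.*

**Assumption 2** *The pair $(S,A)$ is drawn from a stationary distribution of $\pi$.*

A *problem* is an instance satisfying both assumptions. Jensen's inequality and stationarity give $\mathbb E[\phi'\phi'^\top]\preceq\Sigma$. By Cauchy–Schwarz,
$$B:=\Sigma^{-1/2}\Omega\Sigma^{-1/2}\quad\text{satisfies}\quad\|B\|\le1.\tag{1}$$
In particular, the TD solution $w^*=(\Sigma-\gamma\Omega)^{-1}b$ exists. We do not assume realisability.

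### 3.1 PARTIALLY FITTED BATCH RL

Let $D$ contain $n$ independent transitions. Let $W$ be a convex body, meaning a compact convex set with nonempty interior, and let $\Pi_W$ be the Euclidean projection onto it.

---
**Algorithm 1** Partial fitting with one projection per epoch

**Input:** $D$, $w_0\in W$, step size $\alpha\in(0,1]$, period $K$, minibatch size $m$

For $j=0,\dots,N-1$:

1. Set $u_0=w_j$.
2. For $k=1,\dots,K$, draw $m$ indices $i$ uniformly with replacement and set
$$u_k=u_{k-1}+\frac\alpha m\sum_i\phi_i\big(R_i+\gamma\phi_i'^\top w_j-\phi_i^\top u_{k-1}\big).$$
3. Set $w_{j+1}=\Pi_W(u_K)$.
---

SGB takes $m=1$ and a norm ball for $W$. Its main theorem uses the supremum norm, so that $W$ is a box. On a box, $\Pi_W$ truncates each coordinate and also gives a nearest point in supremum norm.

**Two regimes.** Put $\tau=\alpha K$, and let $J=Km$ be the number of samples per epoch. We treat two ways of making $J$ large, each with its own function $q$ on $[0,1]$.

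| Regime | Fixed | Varying | $q(\lambda)$ |
|---|---|---|---|
| Minibatch | $\alpha$ and $K$ | $m$, with $m=\infty$ denoting full batches | $\alpha\sum_{k=0}^{K-1}(1-\alpha\lambda)^k$ |
| Single-sample | $\tau$ and $m=1$ | $K\ge\tau$, with $\alpha=\tau/K$ | $\int_0^\tau e^{-t\lambda}\,dt$ |

All results hold in both regimes. The function $q$ is positive, and it is strictly decreasing except in the minibatch regime with $K=1$, where it is constant. The function $p(\lambda)=\lambda q(\lambda)$ is increasing, with $1-e^{-\tau\lambda}\le p(\lambda)\le1$. Define
$$h(x)=\frac{1+x}{2\sqrt x},\qquad f=\frac{q(0)}{q(1)}=\frac{\tau}{p(1)},\qquad \Gamma=\gamma\,h(f).\tag{2}$$

With $Q=q(\Sigma)$, a noiseless epoch on the population is the affine map
$$F(w)=w+Q(b+\gamma\Omega w-\Sigma w)=w^*+M(w-w^*),\qquad M=I-Q(\Sigma-\gamma\Omega).$$
We call $w_{j+1}=\Pi_W F(w_j)$ the *ideal iteration*. Replacing $\Sigma,\Omega,b$ by their averages over $D$, including inside $Q$, defines $F_D$ and $M_D$.

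### 3.2 ALGORITHMIC STABILITY

As in SGB, the loss is the squared TD error $\ell(w;z)=(R+\gamma\phi'^\top w-\phi^\top w)^2$. Let $L$ be its population mean and $L_D$ its mean over $D$. We choose the sign of the generalisation gap so that overfitting is positive:
$$\mathcal G=\mathbb E[L(w_N)-L_D(w_N)].$$
Let $w_N^{(i)}$ be the output when $z_i$ is replaced by an independent copy and the sampled indices are kept. Since $w_N^{(i)}$ has the law of $w_N$ and is independent of $z_i$,
$$\mathcal G=\frac1n\sum_i\mathbb E\big[\ell(w_N^{(i)};z_i)-\ell(w_N;z_i)\big].\tag{3}$$

Throughout, $C$ denotes a constant that may change between occurrences. Constants may depend on the problem, on $W$ and on the fixed parameters of the regime, but never on $n$, $N$ or $J$.

The function $L-L_D$ is a quadratic whose coefficients are centred averages of bounded variables. Hence
$$\mathbb E\sup_{w\in W}|L(w)-L_D(w)|^2\le C/n,\tag{4}$$
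so no algorithm with output in $W$ has a gap of larger order than $1/\sqrt n$.

## 4 PROJECTION AND GENERALISATION IN BATCH RL

A stability proof normally multiplies the expansivity constants of successive updates. This cannot locate our threshold, because $\|M\|>1$ is possible when $\Gamma<1$ (Appendix A.4). We work instead with the *numerical radius*
$$\omega(M)=\max\{|v^{\mathsf H}Mv|:v\in\mathbb C^d,\ \|v\|=1\}.$$
We first bound this quantity and show that it controls the projected dynamics. We then show that the bound cannot be improved. All proofs are in the appendix.

### 4.1 SHORT EPOCHS HAVE NUMERICAL RADIUS BELOW ONE

**Lemma 1** *Let $\theta\in[0,1]$ and $M_\theta=Q^{-\theta/2}MQ^{\theta/2}$. If $\gamma h(f^{1-\theta})\le1$, then $\omega(M_\theta)<1$.*

At $\theta=0$, this says that $\Gamma\le1$ implies $\omega(M)<1$. At $\theta=1$ the hypothesis always holds. Thus $M$ always has spectral radius below one, and without projection the ideal iteration converges at every period.

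### 4.2 NUMERICAL RADIUS BOUNDS SURVIVE PROJECTION

**Lemma 2** *Let $A$ be a real square matrix, and let $\rho>0$ satisfy $\omega(A)\le\rho$.*

*(a) If real vectors satisfy $\|\Delta_{j+1}\|^2\le\Delta_{j+1}^\top A\Delta_j$ for all $j$, then $\|\Delta_N\|\le2\rho^N\|\Delta_0\|$.*

*(b) If $w_{j+1}=\Pi_W(Aw_j+c_j+g_j)$ and $w'_{j+1}=\Pi_W(Aw'_j+c_j)$ for arbitrary vectors $c_j,g_j$, then*
$$\|w_N-w_N'\|\le2\rho^N\|w_0-w_0'\|+2\sum_{j<N}\rho^{N-1-j}\|g_j\|.$$

The factor $2$ is paid once, regardless of the number of projections. To apply this to Algorithm 1, we also need to control sampling. Write $\hat F(w)=\hat Mw+\hat F(0)$ for the random affine map taking $w_j$ to $u_K$.

**Lemma 3** *(a) For every dataset $D$, vector $v$ and $w\in W$,*
$$\mathbb E\|(\hat M-M_D)v\|^2\le C\|v\|^2/J,\qquad \mathbb E\|\hat F(w)-F_D(w)\|^2\le C/J.$$
*(b) If $\hat F'$ uses the same indices on a dataset differing in one transition, then $\mathbb E\|\hat F(w)-\hat F'(w)\|\le C/n$ for $w\in W$.*

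*(c) Over the draw of $D$, $\ \mathbb E\|M_D-M\|^2+\mathbb E\sup_{w\in W}\|F_D(w)-F(w)\|^2\le C/n$.*

### 4.3 LONG EPOCHS HAVE AN EXPANDING DIRECTION

Consider a chain with one action, four states $\xi\in\{-1,1\}^2$ and features $\phi=(\sqrt{\lambda_1}\xi_1,\sqrt{\lambda_2}\xi_2)$. With probability $\beta\in(0,1)$ it swaps the two coordinates, and otherwise it draws a new state uniformly. This *swap chain* is ergodic and reversible, with uniform stationary distribution.

**Lemma 4** *If $\Gamma>1$, there is a swap chain with $\lambda_1+\lambda_2<1$ for which $(M+M^\top)/2$ has an eigenvalue $a>1$. The corresponding unit eigenvector $v$ can be taken to have positive entries, and $|v^\top Mu|<a$ for each unit vector $u\perp v$.*

Without projection, this expansion is transient. A face of $W$ parallel to $v$ can make it persist.

### 4.4 THE GENERALISATION RATE CHANGES AT $\Gamma=1$

**Theorem 1** *(a) Suppose $\Gamma\le1$. For every problem and convex body $W$, there are constants $C,J_0$ such that the following holds for all $J\ge J_0$, all $n$ and all $w_0\in W$. With probability at least $1-C/n$ over $D$, replacing any one transition by any other gives*
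$$\sup_N\ \mathbb E\|w_N-w_N'\|\le C/n,$$
*where the expectation is over the indices shared by the two runs. Moreover, $|\mathcal G|\le C/n$ for every $N$.*

*(b) Suppose $\Gamma>1$. Take $W=[-1,1]^2$ and $w_0=0$. There are a four-state problem and constants $c_0,C_0>0$ such that*
$$\mathcal G\ge c_0/\sqrt n$$
*whenever $n\ge C_0$, $N\ge C_0\log n$ and $J\ge C_0\max\{n,N\}$.*

Part (a) combines Lemmas 1–3. In part (b), the rewards press the iterate against an edge of the box that is parallel to the expanding direction. A fluctuation of size $1/\sqrt n$ in the data is then amplified until the iterate reaches a corner. The chosen corner tends to be the one whose training loss is lower than it should be.

The problem in (b) does not depend on $n$, and by (4) its rate is the worst possible. For $N\le n$, the condition on $J$ asks only for a constant number of passes through the data per epoch.

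**Off-policy data.** Part (a) uses stationarity only through (1). It therefore extends to any data distribution with $\|B\|\,\Gamma<1$, with the gap measured under that distribution.

### 4.5 ONLY THE EUCLIDEAN BALL CAN BE REPAIRED BY ENLARGING IT

In Theorem 1(b), the TD solution lies outside the box. The usual precaution is to choose $W$ large enough to contain it. This does not move the threshold for convergence, whatever the shape of $W$.

**Theorem 2** *Let $W\subset\mathbb R^d$ be any convex body, with $d\ge2$. The ideal iteration converges to $w^*$ from every $w_0\in W$, for every problem with $w^*$ in the interior of $W$, if and only if $\Gamma\le1$.*

It remains to ask whether a further margin helps.

**Theorem 3** *The following statements concern the ideal iteration.*

*(a) Let $\Gamma>1$ and $W=\{\|w\|\le r\}$. If $r\ge\Gamma\|w^*\|$, the iteration converges geometrically to $w^*$ from every $w_0\in W$.*

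*(b) If $\Gamma>6$, there is a realisable four-state problem with $w^*\ne0$ and the following property. For every ball of radius $r\le\Gamma\|w^*\|/6$ about the origin, the run from $w_0=0$ has relative root mean square value error at least $1/2$ at all times.*

*(c) If $\Gamma>1$, there are a dimension $d$ and a problem with zero rewards such that, for every $r>0$, one epoch on $W=[-r,r]^d$ maps a neighbourhood of a corner exactly onto that corner.*

*(d) Let $W\subset\mathbb R^d$, $d\ge2$, be a convex body with the origin in its interior, other than a Euclidean ball centred there. For every $\gamma\in(0,1)$ and every sufficiently large $\tau$, there is a problem with zero rewards whose iteration on $rW$ has a nonzero fixed point for every $r>0$.*

In (c) and (d), the correct answer is $w^*=0$, and enlarging the constraint increases the error at the false fixed point. In (c), a uniformly random initialisation is trapped with a positive probability that does not depend on $r$.

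## 5 THE CRITICAL PERIOD IN NUMBERS

Solving (2) shows that $\Gamma\le1$ is equivalent to
$$f\le\kappa:=\frac{1+\sqrt{1-\gamma^2}}{1-\sqrt{1-\gamma^2}}.$$
In the single-sample regime, the critical value $\tau_c$ of $\alpha K$ therefore solves $\tau_c/(1-e^{-\tau_c})=\kappa$. In the minibatch regime with $\alpha=1$, we have $f=K$. The table evaluates these formulas.

| $\gamma$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| $\tau_c$ | 13.9 | 2.29 | 0.60 | 0.18 |
| Largest safe $K$ at $\alpha=1$ | 13 | 2 | 1 | 1 |

As $\gamma\to0$, $\tau_c\sim4/\gamma^2$, so the effect disappears in supervised learning. As $\gamma\to1$, $\tau_c\sim4\sqrt{2(1-\gamma)}$, so it appears long before the inner regression is solved. For long periods, $\Gamma\sim\gamma\sqrt{\tau}/2$, and the worst-case safe radius of a ball is of order $\gamma\sqrt{\alpha K}\,\|w^*\|$.

## 6 CONCLUSIONS

Projecting once per target update is harmless on all on-policy problems exactly when $\Gamma\le1$. Beyond this point it can create false fixed points and slow generalisation from $1/n$ to $1/\sqrt n$. For long periods, our results favour rescaling onto a Euclidean ball whose radius grows like $\sqrt{\alpha K}$.

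The threshold is independent of the problem, but the constants in Theorem 1 are not. That theorem bounds the gap in expectation and requires enough samples per epoch. We have not determined the rate when update noise dominates, or the best constant between $1/6$ and $1$ in Theorem 3.

## A PROOFS

### A.1 PROOF OF LEMMA 1

Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i\in(0,1]$. Put $p_i=p(\lambda_i)\in(0,1]$ and $q_i=q(\lambda_i)$. We have
$$M_\theta=I-p(\Sigma)+\gamma\,Q^{1-\theta/2}\Sigma^{1/2}\,B\,\Sigma^{1/2}Q^{\theta/2}.$$
Let $\chi=q_{\max}/q_{\min}$ be the condition number of $Q$, and set $t_i=(q_i/\sqrt{q_{\min}q_{\max}})^{1-\theta}$. Then $(t_i+t_i^{-1})/2\le h(\chi^{1-\theta})$. For a complex unit vector $v$, (1) and the arithmetic–geometric mean inequality give
$$\begin{aligned}
|v^{\mathsf H}M_\theta v|&\le\sum_i(1-p_i)|v_i|^2+\gamma\Big(\sum_ip_it_i|v_i|^2\Big)^{1/2}\Big(\sum_ip_it_i^{-1}|v_i|^2\Big)^{1/2}\\
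&\le1-\big(1-\gamma h(\chi^{1-\theta})\big)\sum_ip_i|v_i|^2.
\end{aligned}$$
It suffices to show that $\gamma h(\chi^{1-\theta})<1$. If $f=1$ or $\theta=1$, this quantity equals $\gamma$. Otherwise $q$ is strictly decreasing and $\lambda_{\min}>0$, so $\chi<f$. The claim follows because $h$ is strictly increasing on $[1,\infty)$. ∎

### A.2 PROOF OF LEMMA 2

(a) For real vectors $x_0,\dots,x_N$, put $x(t)=\sum_jx_je^{\mathrm ijt}$. Parseval's identity gives
$$\sum_{j=1}^Nx_j^\top Ax_{j-1}=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm it}\,x(t)^{\mathsf H}Ax(t)\,dt\le\rho\sum_{j=0}^N\|x_j\|^2.\tag{5}$$
Take $x_j=\rho^{-j}\Delta_j$, so that the hypothesis reads $\rho\|x_j\|^2\le x_j^\top Ax_{j-1}$. For $N\ge1$, apply (5) to $(x_0,\dots,x_{N-1},x_N/2)$ to obtain
$$\sum_{j=1}^{N-1}\|x_j\|^2+\tfrac12\|x_N\|^2\le\sum_{j=0}^{N-1}\|x_j\|^2+\tfrac14\|x_N\|^2.$$
Hence $\|x_N\|\le2\|x_0\|$.

(b) Projections onto convex sets are firmly nonexpansive:
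$$\|\Pi_Wy-\Pi_Wy'\|^2\le(\Pi_Wy-\Pi_Wy')^\top(y-y').$$
If every $g_j$ vanishes, (a) therefore applies to $\Delta_j=w_j-w_j'$. In general, introduce $g_0,g_1,\dots$ one at a time. Introducing $g_j$ changes the iterate at time $j+1$ by at most $\|g_j\|$. The two sequences then follow identical maps, so their distance at time $N$ is at most $2\rho^{N-1-j}\|g_j\|$. Summing over $j$ proves the claim. ∎

### A.3 PROOF OF LEMMA 3

Let $\Sigma_k,\Omega_k,b_k$ be the moments of minibatch $k$. Starting from $u_0=w$,
$$u_k=(I-\alpha\Sigma_k)u_{k-1}+\alpha(b_k+\gamma\Omega_kw),\qquad\|I-\alpha\Sigma_k\|\le1.$$
Thus $\|u_k\|\le(1+\tau)(r_{\max}+\|w\|)$. At any point obeying this bound, each single-transition update direction has norm at most $G=(2+\tau)(r_{\max}+\|w\|)$.

(a) The mean $\bar u_k=\mathbb Eu_k$ follows the full-batch recursion. The error $e_k=u_k-\bar u_k$ satisfies
$$e_k=(I-\alpha\Sigma_k)e_{k-1}+\alpha\nu_k,$$
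where $\nu_k$ is the centred minibatch direction at $\bar u_{k-1}$. In particular, $\mathbb E\|\nu_k\|^2\le G^2/m$. Since $e_{k-1}$ is centred and independent of $(\Sigma_k,\nu_k)$, the cross term in $\mathbb E\|e_k\|^2$ vanishes. Consequently
$$\mathbb E\|e_K\|^2\le K\alpha^2G^2/m=\tau^2G^2/J.$$

In the minibatch regime, $\bar u_K=F_D(w)$. In the single-sample regime, we have $|(1-\alpha\lambda)^k-e^{-t\lambda}|\le\alpha(1+\tau)$ for $k<K$ and $t\in[k\alpha,(k+1)\alpha]$. The two formulas for $q$ therefore differ by at most $\tau^2(1+\tau)/K$, which gives $\|\bar u_K-F_D(w)\|\le CG/J$. This proves the bound for $\hat F$. Setting the rewards to zero and $w=v$ proves the bound for $\hat M$.

(b) The contraction $I-\alpha\Sigma_k$ does not enlarge the difference between the runs. The changed transition adds at most $2\alpha G$ times the fraction of the minibatch that it occupies. This fraction has mean $1/n$, so the expected final difference is at most $2\tau G/n$.

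(c) Each empirical moment has mean squared Frobenius error at most $C/n$. For $0\preceq S,S'\preceq I$, we have $\|q(S)\|\le\tau$ and $\|q(S)-q(S')\|\le\tau^2\|S-S'\|$. The latter follows by telescoping the powers of $I-\alpha S$, and by a limit in the single-sample regime. Hence $M_D$ and $F_D(0)$ are Lipschitz functions of the moments, which proves the claim. ∎

### A.4 PROOF OF LEMMA 4

For the swap chain, $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2)$ and
$$M=\begin{pmatrix}1-p_1&\gamma\beta q_1\sqrt{\lambda_1\lambda_2}\\ \gamma\beta q_2\sqrt{\lambda_1\lambda_2}&1-p_2\end{pmatrix}.$$
Its symmetric part $S$ satisfies
$$\det(S-I)=p_1p_2\big(1-\gamma^2\beta^2h(q_2/q_1)^2\big).$$
Let $\lambda_2\to0$, $\lambda_1=1-2\lambda_2$ and $\beta\to1$. The bracket tends to $1-\Gamma^2<0$, so for suitable parameters the top eigenvalue $a$ of $S$ exceeds one.

The off-diagonal entry of $S$ is positive, so its top eigenvector $v$ can be taken positive. The diagonal is nonnegative, so testing with $(1,1)/\sqrt2$ gives $a\ge S_{12}$. For a unit vector $u\perp v$, only the skew part of $M$ contributes to $v^\top Mu$. Thus
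$$|v^\top Mu|=|M_{12}-M_{21}|/2<S_{12}\le a.\qquad∎$$

This matrix also justifies the opening remark of Section 4. Its second row has squared norm $1+(\gamma^2\beta^2\tau^2-2\tau)\lambda_2+O(\lambda_2^2)$. At $\gamma=1/2$, $\alpha=1$ and $K=13$, this exceeds one for $\beta$ near one and small $\lambda_2$, although $\Gamma<1$.

**Modifying the example.** We use three operations below, each of which preserves the assumptions.

- *Rotation.* Replacing $\phi$ by $U\phi$, with $U$ orthogonal, replaces $M$ by $UMU^\top$.
- *Padding.* Since $\lambda_1+\lambda_2<1$, we can append any number of small features given by independent signs that are redrawn at each transition. Then $M$ is block diagonal and retains the block above.
- *Choice of rewards.* The mean reward $\phi^\top\Sigma^{-1}Q^{-1}c$ gives $F(0)=c$ and leaves $M$ unchanged. Taking $c=(I-M)w^*$ prescribes $w^*$.

### A.5 PROOF OF THEOREM 1(a)

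By Lemma 1, $\rho=(1+\omega(M))/2<1$. Since $\omega(M_D)\le\omega(M)+\|M_D-M\|$, Lemma 3(c) and Markov's inequality give $\omega(M_D)\le\rho$ with probability at least $1-C/n$.

Fix such a dataset and any neighbouring dataset. Let $\hat F_j,\hat F_j'$ be their sampled epochs, and put $\Delta_j=w_j-w_j'$. The two runs have the form in Lemma 2(b), with
$$A=M_D,\qquad c_j=\hat F_j'(w_j')-M_Dw_j',\qquad g_j=(\hat M_j-M_D)\Delta_j+\hat F_j(w_j')-\hat F_j'(w_j').$$
The indices of epoch $j$ are independent of $(w_j,w_j')$, so Lemma 3 gives
$$\mathbb E\|g_j\|\le CJ^{-1/2}\,\mathbb E\|\Delta_j\|+C/n.$$
The number $s=\sup_j\mathbb E\|\Delta_j\|$ is finite because $W$ is bounded. Apply Lemma 2(b) to each realisation and take expectations:
$$s\le\frac{2C}{1-\rho}\Big(\frac s{\sqrt J}+\frac1n\Big).$$
For $J$ at least some constant $J_0$, the coefficient of $s$ on the right is at most $1/2$. Hence $s\le C/n$.

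The loss is bounded and Lipschitz on $W$, uniformly in $z$. In (3), use the Lipschitz bound when $\omega(M_D)\le\rho$ and boundedness otherwise. This gives $|\mathcal G|\le C/n$. ∎

### A.6 PROOF OF THEOREM 1(b)

**Step 1: the problem.** Rotate the features of Lemma 4 so that $v=e_1$. In these coordinates, $M_{11}=a>1$ and $|M_{12}|<a$. Put
$$x_*=-M_{12}/a,\qquad\delta=1-|x_*|>0,\qquad c=\big(x_*,\ 2+|M_{21}|+|M_{22}|\big).$$
Use the reward
$$R=\phi^\top\Sigma^{-1}Q^{-1}c+\sigma\eta\,\mathbf 1\{\xi=(1,1)\},$$
where $\eta$ is an independent fair sign and $\sigma$ is fixed in Step 2. Then $F(0)=c$, and
$$F(w)_2\ge2\ \text{ for } w\in W,\qquad F(x,1)_1=x_*+a(x-x_*).\tag{6}$$

Define the following functions of the dataset:
$$a_D=(M_D)_{11},\qquad U_0=F_D(0)_1-x_*,\qquad U_1=F_D(x_*,1)_1-x_*,\qquad Z=U_0+\frac{U_1}{a_D-1}.$$
Set $Z=0$ if $a_D=1$, and use the convention $\operatorname{sgn}0=1$. Finally, let $H=L-L_D$ and $Y=\big(H(1,1)-H(-1,1)\big)/2$.

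**Step 2: the corner selected by $Z$ overfits.** Near the population moments, $Z$ is a smooth function of the empirical moments, and it vanishes at the population moments. Its derivative there with respect to $b$ is $\frac a{a-1}e_1^\top Q$. With $\psi=\phi-\gamma\phi'$, the variable $Y$ is the centred empirical mean of $2\psi_1(R-\psi_2)$.

By the central limit theorem and the delta method, $\sqrt n(Z,Y)$ converges in law to a centred Gaussian pair $(Z_\infty,Y_\infty)$. Its covariance is that of
$$I_Z+\frac{a}{a-1}\,\sigma\eta\,\mathbf 1\{\xi=(1,1)\}\,e_1^\top Q\phi
\qquad\text{and}\qquad
I_Y+2\sigma\eta\,\mathbf 1\{\xi=(1,1)\}\,\psi_1.$$
Here $I_Z$ and $I_Y$ are bounded functions of the current and next states. They do not depend on $\sigma$, because $\Sigma,\Omega,b$ do not.

Let $\phi_+$ be the feature of state $(1,1)$. At this state $\mathbb E[\phi'\mid\xi]=\beta\phi_+$. Therefore
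$$\operatorname{Cov}(Z_\infty,Y_\infty)=\operatorname{Cov}(I_Z,I_Y)+\frac{\sigma^2a(1-\gamma\beta)}{2(a-1)}\,(v^\top Q\phi_+)(v^\top\phi_+).$$
Both inner products are positive: before the rotation, $v$ and $\phi_+$ have positive entries and $Q$ is positive diagonal. Fix $\sigma$ large enough that the covariance is positive.

Then $Z_\infty$ is nondegenerate. Also $n\mathbb EY^2$ is bounded, which gives uniform integrability. Since $\mathbb EH(\pm1,1)=0$,
$$\sqrt n\;\mathbb EH(\operatorname{sgn}Z,1)=\sqrt n\;\mathbb E[Y\operatorname{sgn}Z]\longrightarrow\sqrt{\frac2\pi}\,\frac{\operatorname{Cov}(Z_\infty,Y_\infty)}{\sqrt{\operatorname{Var}Z_\infty}}=:3c_0>0.\tag{7}$$

**Step 3: the algorithm selects this corner.** Let $\zeta_j=\hat F_j(w_j)-F_D(w_j)$. Lemma 3 gives $\mathbb E\|\zeta_j\|^2\le C/J$. Put
$$\bar a=\frac{1+a}2,\qquad\varepsilon=\min\Big\{1,\frac{(\bar a-1)\delta}2\Big\},\qquad V=\sum_{j<N}\bar a^{-j}\|\zeta_j\|.$$
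Let $E$ be the event on which
$$\sup_{w\in W}\|F_D(w)-F(w)\|+\max_{j<N}\|\zeta_j\|\le\varepsilon\qquad\text{and}\qquad|Z|\ge V+1/n.$$

Work on $E$. Evaluating $F_D-F$ at $\pm e_1$ shows that $a_D\ge a-\varepsilon\ge\bar a$. By (6), the second coordinate of $w_j$ equals one for $1\le j\le N$. Until the first coordinate is truncated, $y_j=(w_j)_1-x_*$ follows
$$y_1=U_0+(\zeta_0)_1,\qquad y_{j+1}=a_Dy_j+U_1+(\zeta_j)_1.$$
The solution of this recursion is
$$y_j=a_D^{\,j-1}\Big(Z+\sum_{i<j}a_D^{-i}(\zeta_i)_1\Big)-\frac{U_1}{a_D-1},$$
and it satisfies
$$y_j\operatorname{sgn}Z\ge\bar a^{\,j-1}/n-\delta/2.$$

Both endpoints of $[-1,1]$ lie at a distance between $\delta$ and $2$ from $x_*$. The first coordinate therefore cannot reach the endpoint $-\operatorname{sgn}Z$ first, and it reaches $\operatorname{sgn}Z$ within $C\log n$ epochs. It then stays there, since the outward drift is at least $(\bar a-1)\delta-\varepsilon>0$. Thus $w_N=(\operatorname{sgn}Z,1)$ on $E$ whenever $N\ge C\log n$.

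**Step 4: the exceptional event.** We have $\mathbb EV\le C/\sqrt J$. For $t\ge n^{-1/2}$, Lemma 3, a union bound and Markov's inequality give
$$\Pr(E^c)\le\frac Cn+\frac{CN}J+\Pr\big(\sqrt n|Z|\le2t\big)+\frac Ct\sqrt{\frac nJ}.$$
Since $Z_\infty$ has no atom, this can be made smaller than any prescribed constant by choosing $t$ small and then $C_0$ large. By (4) and Cauchy–Schwarz,
$$\big|\mathcal G-\mathbb EH(\operatorname{sgn}Z,1)\big|\le C\sqrt{\Pr(E^c)/n}.$$
Choose the constants so that the right side is at most $c_0/\sqrt n$ and the left side of (7) is at least $2c_0$. Then $\mathcal G\ge c_0/\sqrt n$. ∎

### A.7 PROOF OF THEOREM 2

If $\Gamma\le1$, then $\omega(M)<1$ by Lemma 1. Apply Lemma 2(b), with $g_j=0$, to the ideal iteration and the constant sequence $w^*$. This gives geometric convergence.

Suppose $\Gamma>1$. Pad the example of Lemma 4 to dimension $d$ and put $\nu=(M-I)v$, so that $v^\top\nu=a-1>0$.

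Take the largest Euclidean ball contained in $W$ and centred at some interior point. It touches the boundary of $W$ at a point $x$. A supporting hyperplane of $W$ at $x$ also supports the ball, so the ball's outer normal $u$ at $x$ is an outer normal of $W$.

Rotate the features so that $\nu$ is a positive multiple of $u$. Then $v^\top u>0$, and $x-\varepsilon v$ lies in the open ball for small $\varepsilon>0$. Choose rewards with $w^*=x-\varepsilon v$. We obtain
$$F(x)=w^*+\varepsilon Mv=x+\varepsilon\nu,$$
which projects to $x$. Thus $x\ne w^*$ is a fixed point. ∎

### A.8 PROOF OF THEOREM 3

(a) Choose $\theta\in(0,1)$ with $\gamma h(f^{1-\theta})=1$, and let $X=Q^{-\theta}$. The condition number of $X$ is at most $f^\theta$. Since $h(e^{2t})=\cosh t$, we have $h(xy)\ge h(x)h(y)$ for $x,y\ge1$. Hence $h(f^\theta)\le\Gamma$.

Let $x_-$ and $x_+$ be the extreme eigenvalues of $X$. From $(X-x_-I)(x_+I-X)\succeq0$ we obtain Kantorovich's inequality in the form
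$$w^\top Xw\ge\frac{\|Xw\|^2+x_-x_+\|w\|^2}{x_-+x_+}\ge\frac{\|w\|\,\|Xw\|}{\Gamma}.$$
Consequently, whenever $\|w\|=r$,
$$(w-w^*)^\top Xw\ge\big(r/\Gamma-\|w^*\|\big)\|Xw\|\ge0.\tag{8}$$

Put $\Delta_j=w_j-w^*$. Projection onto the ball is radial, so $M\Delta_j=\Delta_{j+1}+t_jw_{j+1}$ with $t_j\ge0$, and $t_j>0$ only if $\|w_{j+1}\|=r$. By (8),
$$\Delta_{j+1}^\top X\Delta_{j+1}\le\Delta_{j+1}^\top XM\Delta_j.$$
Thus $X^{1/2}\Delta_j$ satisfies the hypothesis of Lemma 2(a) with $A=M_\theta$. Lemma 1 gives $\omega(M_\theta)<1$, which proves geometric convergence.

(b) We have $f\le\tau/(1-e^{-\tau})\le1+\tau$. The assumption $\Gamma>6$ forces $f>141$. Hence $\tau>140$ and
$$\Gamma\le\gamma h(1+\tau)\le0.51\,\gamma\sqrt\tau.$$

Use states $\xi\in\{-1,1\}^2$ and features $(\sqrt{\lambda_1}\xi_1,\sqrt{\lambda_2}\xi_2)$, with $\lambda_1=1/2$ and $\lambda_2=1/(2\tau)$. The next state has $\xi_1'=-\xi_2$ and a fresh fair sign $\xi_2'$, so the uniform distribution is stationary. With reward $\sqrt{\lambda_1}(\xi_1+\gamma\xi_2)$, the true value function is the first feature and $w^*=(1,0)$. Direct calculation gives
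$$F(x,y)=\big(1-(1-p_1)(1-x),\ \ (1-p_2)y+\mu(1-x)\big),\qquad\mu=\gamma p_2\sqrt\tau.$$
Since $p_2\ge1-e^{-1/2}>0.39$, we have $\mu\ge2\Gamma/3\ge4r$.

Suppose $0\le x\le1/2$ and $y\ge0$. Then the first coordinate of $F(x,y)$ lies in $[0,1]$ and the second is at least $2r$. Projection multiplies both by a factor of at most $1/2$, so this region is invariant. It contains $w_0=0$. Throughout the region, the mean squared value error is at least $\lambda_1/4$, while the true value has mean square $\lambda_1$.

(c) The angle between $v$ and $\nu=(M-I)v$ in Lemma 4 is less than $\pi/2$. Vectors in the open positive orthant of $\mathbb R^d$ make every angle in $[0,\arccos d^{-1/2})$ with $\mathbf 1=(1,\dots,1)$. For large $d$, we can therefore pad and rotate so that $v=\mathbf 1/\sqrt d$ and every entry of $\nu$ is positive.

With zero rewards, every coordinate of $F(\mathbf 1)=\mathbf 1+\sqrt d\,\nu$ exceeds one. The same holds on a neighbourhood of $\mathbf 1$, so the iteration on $[-1,1]^d$ maps that neighbourhood onto $\mathbf 1$. Since $F$ is linear, scaling gives the claim for every $r$.

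(d) We first show that some boundary point $x$ has an outer normal $u$ that is not parallel to $x$. Suppose otherwise, and let $s(u)=\max_{w\in W}u^\top w$. For each unit vector $u$, the only maximiser is then $s(u)u$. A support function is differentiable wherever its maximiser is unique, and its gradient is that maximiser. The tangential derivative of $s$ on the unit sphere therefore vanishes. So $s$ is constant on the sphere and $W$ is a centred ball, a contradiction.

Take such $x$ and $u$, and put $y=x+u$. Then $\Pi_Wy=x$, and $x,y$ are linearly independent. Let $P_y$ be the orthogonal projector onto the span of $y$, and set
$$\Sigma=(I-P_y+\varepsilon P_y)/d,\qquad\tilde x=\Sigma^{1/2}x,\qquad\tilde y=\Sigma^{1/2}y.$$
Fix $\varepsilon\in(0,1)$ small enough that $\|\tilde y\|\le\gamma\|\tilde x\|/(4d)$. For all sufficiently large $\tau$, the matrix $P=p(\Sigma)$ satisfies $\|I-P\|\le e^{-\tau\varepsilon/d}\le\gamma/(4d)$. In particular $\|P^{-1}\|\le2$, and
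$$B=\frac{P^{-1}\big(\tilde y-(I-P)\tilde x\big)\tilde x^\top}{\gamma\|\tilde x\|^2}$$
has norm at most $1/d$.

On $\{-1,1\}^d$, use zero rewards, features $\phi=\Sigma^{1/2}\xi$ and the transition kernel
$$\Pr(\xi'\mid\xi)=2^{-d}\big(1+\xi^\top B\xi'\big).$$
The features have norm at most one. The kernel is nonnegative and doubly stochastic, and $\mathbb E[\xi\xi'^\top]=B$ under the uniform distribution. This is therefore a problem with the prescribed $\Sigma$ and $B$. Finally,
$$\Sigma^{1/2}Mx=(I-P+\gamma PB)\tilde x=\tilde y,$$
so $Mx=y$. Hence $\Pi_{rW}F(rx)=r\,\Pi_Wy=rx$ for every $r>0$. ∎
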